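# Two Neurons Attain the Standard–Robust Tradeoff of Every Sublinear-Width Network in the Bernoulli Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Classifiers that resist adversarial perturbations often lose accuracy on clean inputs [2]. Collins, Li and Li [1] study this effect in a modified Bernoulli model, whose $d$ binary features have different correlations with the label. They observe that a robustly trained linear classifier drops every feature below a correlation threshold and pays for this in standard accuracy. Separately, they find on MNIST that enlarging a fully connected network improves its robust accuracy only slightly.

In the Bernoulli model the tradeoff depends on the architecture. A network with $d$ first-layer neurons can round every feature and erase the attack [3, 4], whereas a linear classifier cannot. This paper is about the networks in between:

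*How many first-layer neurons are of any use for the tradeoff between standard and robust error?*

At the level of error exponents, the answer is two, until the width becomes proportional to $d$. Any network with $k$ first-layer neurons, of any depth and with any activations, can be replaced by one with two first-layer neurons. Its standard and robust errors each grow by a factor of at most $(ed/k)^{O(k)}$. For $k=o(d)$ this factor is $e^{o(d)}$, so neither exponent gets worse. A factor $e^{\Omega(k)}$ is unavoidable up to polynomial terms, and one neuron can be exponentially worse than two.

**Roadmap.** In Section 2, we define the model and review earlier work.

In Section 3, we determine the errors that narrow networks can achieve simultaneously at any finite set of attack radii. The main step is a lower bound that holds for an arbitrary first-layer matrix. The matching classifiers are explicit, and their gradients exhibit thresholding.

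In Section 4, we show that the second neuron is needed, and that proportional width changes the answer. The longer proofs are in the appendices.

## 2 Adversarial Robustness and Width

**Setup.** We use the distribution of [1], which extends the Bernoulli model of Schmidt et al. [3].

**Definition 1** (Modified Bernoulli Model)**.** *Fix $\theta^*\in\{\pm1\}^d$ and $\tau\in[0,\frac12)^d$. The label $y$ is uniform on $\{\pm1\}$. Given $y$, the features $x_j\in\{\pm1\}$ are independent, and $x_j=y\theta_j^*$ with probability $\frac12+\tau_j$.*

We exclude $\tau_j=\frac12$, where one feature determines the label. For $f:\mathbb R^d\to\{\pm1\}$ and $r\in[0,1)$, let

$$R_r(f):=\mathbb P\big[f(x+\delta)\ne y\text{ for some }\|\delta\|_\infty\le r\big].$$

Thus $R_0$ is the standard error and $R_\epsilon$ is the robust error. As in [1], perturbed inputs are not clipped.

We say that $f$ has **width $k$** if $f(x)=g(Wx)$ for some $W\in\mathbb R^{k\times d}$ and an arbitrary function $g$. This covers every fully connected network with $k$ neurons in its first layer. Changing signs of coordinates preserves widths and errors, so we take $\theta^*=\mathbf 1$.

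**Notation.** Let $P_m$ be the product distribution on $\{\pm1\}^d$ with mean $m\in[-1,1]^d$. Then $z:=yx$ is independent of $y$ and has law $P_\mu$, where $\mu:=2\tau$. Scalar functions act on vectors coordinatewise. Put

$$L:=\operatorname{artanh}\mu,\qquad I(m):=\mathrm{KL}(P_m\|P_\mu),\qquad D(r):=I(\min(\mu,r)).$$

The function $I$ is continuous and strictly convex, and it is a sum of functions of single coordinates. On $(-1,1)^d$ its gradient is $-\lambda(m)$, where $\lambda(m):=L-\operatorname{artanh}m$. In particular, $D(r)$ is the minimum of $I$ on $[-r,r]^d$.

The log-likelihood ratio of $P_\mu$ to $P_m$ is affine in $z$ with slope $\lambda(m)$, and its mean under $P_m$ is $-I(m)$. Hence

$$P_\mu(z)=P_m(z)\exp\big(-I(m)+\lambda(m)\cdot(z-m)\big).\tag{1}$$

**Earlier work.** For the Bernoulli model, Schmidt et al. [3] prove a sample complexity lower bound for robust linear classifiers and show that rounding avoids it. The closest result to ours is by Nakkiran [4]. He shows that when all features are equally weak, every linear classifier has constant robust error. He also proves a tradeoff for linear classifiers with weights in $\{0,1\}$, and proposes limited capacity as an explanation of such tradeoffs. These lower bounds do not cover nonlinear networks.

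For balanced Gaussian classes and a single radius, a soft-thresholded linear classifier is optimal among all classifiers [5]; see also [6]. Puranik et al. [7] show by simulation that a nonlinear rule can do better against weaker attacks. The lower bound of [5] pairs examples of opposite labels that can be perturbed to the same point. Distinct points of the cube cannot be paired in this way when $r<1$, so we must make them collide after multiplication by $W$. Size and width lower bounds for robust memorization [8, 9] concern fitting a finite data set, and do not give population error exponents.

## 3 Narrow Networks for the Bernoulli Model

Fix $\epsilon\in(0,1)$, a width $1\le k\le d$, and a number $M\ge\max_jL_j$. With $C$ a sufficiently large absolute constant, define

$$\Lambda:=Ck\Big(\log\frac{ed}{k}+\frac{1+M}{\epsilon}\Big).\tag{2}$$

In asymptotic statements, $\epsilon$ and $M$ are fixed.

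### 3.1 Two neurons suffice

**Theorem 1.** *For every classifier $f$ of width $k$, there is a classifier $f'$ of width two with*

$$R_0(f')\le2e^\Lambda R_0(f)\qquad\text{and}\qquad R_\epsilon(f')\le2e^\Lambda R_\epsilon(f).$$

*More generally, given radii $r_1<\dots<r_t$ in $\{0\}\cup[\epsilon,1)$, there is a classifier $f'$ of width $1+\binom t2$ with $R_{r_i}(f')\le te^\Lambda R_{r_i}(f)$ for every $i$.*

*Proof.* Apply Theorem 3 below to the numbers supplied by Theorem 2. $\square$

Both of those theorems use the following condition, which does not involve the width.

**Definition 2** (Admissible Exponents)**.** *Real numbers $a_1,\dots,a_t$ are admissible for the radii $r_1,\dots,r_t$ if there are no indices $i,l$, possibly equal, and points $m,m'\in[-1,1]^d$ such that*

$$I(m)\le a_i,\qquad I(m')\le a_l,\qquad\|m+m'\|_\infty\le r_i+r_l.\tag{3}$$

Informally, a classifier with these exponents must handle positive examples drawn from $P_m$ and negative examples drawn from $P_{-m'}$. The last condition in (3) says that the two attacks can bring their *means* together.

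For the radii $(0,\epsilon)$, convexity shows that $(a,b)$ is admissible exactly when $a<D(0)$, $b<D(\epsilon)$, and some $\alpha\in(0,1)$ satisfies

$$\alpha a+(1-\alpha)b<\min_{\|m+m'\|_\infty\le\epsilon}\big[\alpha I(m)+(1-\alpha)I(m')\big].$$

The separation argument is given in Appendix B. The minimum splits into $d$ problems in two variables.

### 3.2 Lower bound

**Theorem 2.** *If $f$ has width $k$ and the radii lie in $\{0\}\cup[\epsilon,1)$, then the numbers $a_i:=\log(1/R_{r_i}(f))-\Lambda$ are admissible.*

*Proof.* See Appendix A. $\square$

The proof turns a collision of means into collisions of actual examples, in two steps.

The first step shows that many examples can be moved exactly onto $\{u:Wu=Wm\}$ by making about $k$ coordinates fractional. This is a weighted vertex count for sections of the cube, in the spirit of the Bárány–Lovász theorem for symmetric polytopes [10]. We prove it with a random linear objective. That idea appears in Barvinok [11], and with logistic weights in Barvinok and Samorodnitsky [12].

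The second step rounds the fractional coordinates, and hides the rounding error in a small reserve of the attack budget. We use a signing lemma from the proof of the Komlós conjecture by Guo, Fang and Lu [13], in the form given by Karingula and Lovett [14], together with the bitwise rounding of [15]. We choose the reserve by maximizing the volume of a rescaled zonotope. Such volumes are also central to the work of Reis and Rothvoss on $\ell_1$ sparsifiers [16].

### 3.3 Optimal classifiers and their gradients

For $r\in[0,2)$ and $\alpha\in(0,1)$, define $w=w(r,\alpha)\in\mathbb R^d$ as follows. If $\tau_j\le r/4$, put $w_j=0$. Otherwise, let $w_j$ be the unique positive solution of

$$\tanh\Big(L_j-\frac{w_j}{\alpha}\Big)+\tanh\Big(L_j-\frac{w_j}{1-\alpha}\Big)=r.\tag{4}$$

The solution exists because the left side decreases from $4\tau_j$ to $-2$ as $w_j$ grows. It is increasing in $\tau_j$.

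**Theorem 3.** *If $a_1,\dots,a_t$ are admissible for $r_1<\dots<r_t$ in $[0,1)$, then there is a classifier $f$ of width $1+\binom t2$ with $R_{r_i}(f)\le te^{-a_i}$ for every $i$. It is the sign of a maximum of minima of affine functions, whose slopes have the form $w(r_i+r_l,\alpha)$.*

*Proof.* See Appendix B. $\square$

Combining pairwise affine tests in this way is a known method for testing unions of convex hypotheses [17]. The resulting score is computed by a ReLU network whose size depends only on $t$.

**Thresholding phenomenon.** For the radii $(0,\epsilon)$, the gradient of the score is, almost everywhere, one of at most two vectors. The first is supported exactly on $\{j:\tau_j>\epsilon/4\}$. The second is proportional either to the Bayes weights $L$ or to $(L-\operatorname{artanh}\epsilon)_+$, which is supported on $\{j:\tau_j>\epsilon/2\}$. These thresholds do not depend on $d$.

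For the single radius $\epsilon$, Theorem 2 gives

$$R_\epsilon(f)>e^{-D(\epsilon)-\Lambda}\quad\text{for every }f\text{ of width }k.\tag{5}$$

The linear classifier with weights $(L-\operatorname{artanh}\epsilon)_+$ has robust error at most $e^{-D(\epsilon)}$, by Proposition 5 below with $S=\emptyset$. So a thresholded linear classifier, of the kind observed in [1], has the best robust exponent among all networks of sublinear width.

## 4 One neuron and wide layers behave differently

**One neuron is not enough.** The second neuron helps under a mild condition on the correlations, even if the single neuron may be followed by an arbitrary function.

**Theorem 4.** *Fix $\tau\in[0,\frac12)^{d_0}$. Suppose that $\max_j\tau_j>\epsilon/2$, and that the $\tau_j$ exceeding $\epsilon/4$ are not all equal. Consider the model in dimension $nd_0$ in which each entry of $\tau$ is repeated $n$ times. There are $\eta>0$ and classifiers $f_n$ of width two such that, for all large $n$, every $f$ of width one satisfies*

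$$R_0(f)\ge e^{\eta n}R_0(f_n)\qquad\text{or}\qquad R_\epsilon(f)\ge e^{\eta n}R_\epsilon(f_n).$$

*Proof.* See Appendix C. $\square$

The hypothesis holds for the correlations used in the experiments of [1], namely 100 equally spaced values in $[0,\frac14]$, for every $\epsilon<\frac12$.

**Proportional width improves the exponent.** Here we apply the rounding defense of [3, 4] to a subset of the features.

**Proposition 5.** *For every $S\subseteq[d]$, some classifier $f_S$ of width $|S|+1$ satisfies*

$$R_\epsilon(f_S)\le\exp\Big(-D(\epsilon)-\tfrac12\sum_{j\in S}\min(\mu_j,\epsilon)^2\Big).$$

*Proof.* Let $m_j=0$ on $S$ and $m_j=\min(\mu_j,\epsilon)$ elsewhere. With $\lambda=\lambda(m)\ge0$, put

$$f_S(x):=\operatorname{sign}\Big(\sum_{j\in S}\lambda_j\operatorname{sign}(x_j)+\sum_{j\notin S}\lambda_jx_j\Big).$$

A robust error requires $\lambda\cdot z\le\epsilon\sum_{j\notin S}\lambda_j=\lambda\cdot m$. By (1), this has probability at most $e^{-I(m)}$. Since $\operatorname{artanh}$ has derivative at least one,

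$$I(m)-D(\epsilon)=\sum_{j\in S}\int_0^{\min(\mu_j,\epsilon)}(L_j-\operatorname{artanh}s)\,ds\ge\tfrac12\sum_{j\in S}\min(\mu_j,\epsilon)^2.\qquad\square$$

Suppose the $\tau_j$ are bounded away from zero. Comparing Proposition 5 with (5) at width two shows that the factor in Theorem 1 must be at least $e^{\Omega(k)}d^{-O(1)}$. Therefore $k=o(d)$ is exactly the range in which two neurons retain both exponents.

At width $d$ the tradeoff disappears, because $f_{[d]}$ has the Bayes error at every radius below one. The rounding it uses needs only a $1\times1$ convolution with two ReLU channels.

## 5 Concluding Remarks and Future Directions

We have determined, up to an additive $O(k\log(ed/k))$, the logarithms of the standard and robust errors that width-$k$ classifiers can achieve together in the modified Bernoulli model. The second neuron can improve the exponents. Further neurons do not, until their number is proportional to $d$.

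These results describe the best classifier of each width when the distribution is known. They do not show that PGD training finds it. They also do not account for the MNIST experiments of [1], where the first layer is wider than the input.

**Future Directions.** We do not know whether $\Lambda$ can be reduced to $O(k+\log d)$. We also do not know the least width needed for $t\ge3$ radii, where our bound $1+\binom t2$ may be far from optimal.

## A Proof of Theorem 2

Subscripts on matrices select columns.

### A.1 Sections of the cube through the mean

**Lemma 1.** *Let $U$ be a matrix of rank $q$ with $n$ columns, and let $m\in(-1,1)^n$. There is a set $B\subseteq[n]$ of size $q$ such that*

$$\mathbb P_{z\sim P_m}\big[\text{some }u\in[-1,1]^n\text{ agrees with }z\text{ outside }B\text{ and has }Uu=Um\big]\ge2^{-q}\binom nq^{-1}.$$

*Proof.* The case $q=0$ is trivial. Otherwise, delete dependent rows of $U$. We work in the cube $[0,1]^n$, where the mean is $p=(\mathbf 1+m)/2$.

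Call $(B,\xi)$ *feasible* if $U_B$ is square and invertible, $\xi\in\{0,1\}^{[n]\setminus B}$, and the unique solution $u$ of $Uu=Up$ extending $\xi$ lies in $[0,1]^n$. Write $\rho(\xi):=\prod_{j\notin B}p_j^{\xi_j}(1-p_j)^{1-\xi_j}$. There are at most $\binom nq$ sets $B$, so it suffices to prove

$$\sum_{(B,\xi)\text{ feasible}}\rho(\xi)\ge2^{-q}.\tag{6}$$

Let $c_1,\dots,c_n$ be independent logistic variables with

$$\mathbb P[c_j>s]=\frac{p_je^{-s}}{1-p_j+p_je^{-s}}.$$

Maximize $c\cdot u$ over $\{u\in[0,1]^n:Uu=Up\}$. This linear program is feasible and bounded, so it has a basis that is both primal and dual feasible. That is, the following event $E(B,\xi)$ occurs for some feasible pair. If $v$ is the vector in the row space of $U$ with $v_B=c_B$, then $c_j\ge v_j$ wherever $\xi_j=1$, and $c_j\le v_j$ wherever $\xi_j=0$.

Fix a feasible pair and its solution $u$. The vector $v$ depends only on $c_B$. Using $1-p_j+p_je^{-s}\ge e^{-p_js}$, and then $v\cdot(u-p)=0$, we get

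$$\begin{aligned}
\mathbb P[E(B,\xi)\mid c_B]&=\rho(\xi)\prod_{j\notin B}\frac{e^{-v_j\xi_j}}{1-p_j+p_je^{-v_j}}\\
&\le\rho(\xi)\prod_{j\notin B}e^{-v_j(u_j-p_j)}=\rho(\xi)\prod_{j\in B}e^{c_j(u_j-p_j)}.
\end{aligned}$$

For $|s|<1$, the logistic moment generating function is

$$\mathbb E\,e^{sc_j}=\Big(\frac{p_j}{1-p_j}\Big)^s\frac{\pi s}{\sin\pi s}.$$

It is convex in $s$. At both endpoints of $[-p_j,1-p_j]$ it equals

$$p_j^{-p_j}(1-p_j)^{-(1-p_j)}\cdot\frac{\pi p_j(1-p_j)}{\sin\pi p_j}.$$

The first factor is at most 2. The second is at most 1: by symmetry assume $p_j\le\frac12$, and use $\sin s\ge s-s^3/6$. Since $u_j-p_j\in[-p_j,1-p_j]$, we conclude that $\mathbb P[E(B,\xi)]\le2^q\rho(\xi)$. The events cover the probability space, which proves (6). $\square$

### A.2 Rounding within a small attack budget

We use the following result.

**Signing lemma** ([14, Lemma 1.4])**.** *Let $P$ be a finitely supported probability distribution on $\mathbb R^k$. Suppose that for each $j$, the total variation distance between $P$ and its translate by $6v_j$ is at most $\frac13$. Then there are signs $\sigma_j$ such that the mean of $P$ plus $\sum_j\sigma_jv_j$ lies in the convex hull of the support of $P$.*

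For $h\in[0,\infty)^d$, write $Z_h:=\{Wv:|v_j|\le h_j\text{ for all }j\}$.

**Lemma 2.** *For every $W\in\mathbb R^{k\times d}$ there is $h\in[0,1]^d$ with $\sum_jh_j\le40k/\epsilon$ and the following property. Let $J:=\{j:h_j<1\}$. For each $u\in[-1,1]^J$ there is $z\in\{\pm1\}^J$ that agrees with $u$ wherever $|u_j|=1$ and satisfies*

$$W_J(z-u)\in\tfrac\epsilon2Z_h.$$

*Proof.* If $W=0$, take $h=0$. The property depends only on the kernel of $W$, so we may otherwise delete dependent rows and assume that $W$ has rank $k$. The zonotope volume formula [18] gives

$$V(h):=\operatorname{vol}(Z_h)=2^k\sum_{|B|=k}|\det W_B|\prod_{j\in B}h_j.$$

This polynomial is homogeneous of degree $k$ and affine in each variable.

Let $h$ maximize $V(h)\exp(-\frac{\epsilon}{40}\sum_jh_j)$ on $[0,1]^d$. Then $V(h)>0$. Put $s_j:=\partial_jV(h)/V(h)$. Optimality gives $s_j\ge\epsilon/40$ when $h_j>0$, and $s_j\le\epsilon/40$ when $h_j<1$. Euler's identity $\sum_jh_js_j=k$ now gives $\sum_jh_j\le40k/\epsilon$.

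For $j\in J$, let $v_j:=4W_j/\epsilon$. Both sets $Z_h\pm3v_j$ lie in $Z_{h+(12/\epsilon)e_j}$, whose volume is

$$(1+12s_j/\epsilon)V(h)\le1.3\,V(h).$$

So the uniform distribution on $Z_h$ is within total variation distance $0.3$ of its translate by $6v_j$.

To obtain finite support, take the uniform distribution on $Z_h\cap N^{-1}\mathbb Z^k$, which has mean zero, and replace each $v_j$ by a nearest grid point. As $N\to\infty$, the total variation distances converge to the continuous ones, because $Z_h$ is a convex body. They are eventually below $\frac13$. Apply the signing lemma and pass to a subsequence along which the signs are constant. For every $T\subseteq J$ we obtain signs with

$$\sum_{j\in T}\sigma_jW_j\in\tfrac\epsilon4Z_h.\tag{7}$$

Suppose now that the coordinates of $u$ are multiples of $2^{-b}$. For $i=b,b-1,\dots,0$, let $T$ be the set of coordinates at which $2^i(u_j+1)$ is currently odd. Add $2^{-i}\sigma_j$ to these coordinates, with signs from (7). The vector stays in the cube, coordinates equal to $\pm1$ never move, and the process ends at a vertex. The total change in $W_Ju$ lies in $\sum_{i=0}^b2^{-i}\frac\epsilon4Z_h\subseteq\frac\epsilon2Z_h$.

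For general $u$, take dyadic approximations that keep its $\pm1$ coordinates, and pass to a subsequence with constant $z$. $\square$

### A.3 From means to examples

**Lemma 3.** *Let $f(x)=g(Wx)$ have width $k$. Take $h$ from Lemma 2, and put $\widetilde W:=W\operatorname{diag}(\mathbf 1-h)$. Let $r,r'\in[0,1)$ with $r+r'\ge\epsilon$. Suppose that $m,m'\in[-\tanh M,\tanh M]^d$ satisfy*

$$\widetilde W(m+m')=\widetilde Wv\quad\text{for some }\|v\|_\infty\le r+r'.\tag{8}$$

*Then $R_r(f)>e^{-I(m)-\Lambda}$ or $R_{r'}(f)>e^{-I(m')-\Lambda}$.*

*Proof.* Let $J$ be as in Lemma 2 and let $H:=[d]\setminus J$, so that $|H|\le40k/\epsilon$. Put $\tilde m_j:=(1-h_j)m_j$ and $\lambda:=\lambda(\tilde m)$. Then $\tilde m$ vanishes on $H$. We have $|\lambda_j|\le2M$ for all $j$, and $|\lambda_j|\le M$ on $H$. The partial derivatives of $I$ are bounded by $2M$ between $m$ and $\tilde m$, so

$$I(\tilde m)\le I(m)+80Mk/\epsilon.\tag{9}$$

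Apply Lemma 1 to the mean $\tilde m_J$ and the matrix $W_J$ with the extra row $\lambda_J^\top$. We obtain a set $B\subseteq J$ with $|B|\le k+1$, and a collection of sign patterns on $J\setminus B$. Their total probability under $P_{\tilde m}$ is at least $(2ed/k)^{-(k+1)}$. Each pattern extends to some $u\in[-1,1]^J$ with

$$W_Ju=\widetilde Wm,\qquad\lambda_J\cdot(u-\tilde m_J)=0.$$

For each pattern, choose one such $u$, round it to $z_J$ by Lemma 2, and put $z_H=\mathbf 1$. Let $G\subseteq\{\pm1\}^d$ be the set of resulting points. Rounding changes only coordinates in $B$, so different patterns give different points.

Under $P_{\tilde m}$, each sign on $B$ has probability at least $e^{-2M}/2$, and each sign on $H$ has probability $\frac12$. Hence

$$P_{\tilde m}(G)\ge(4ed/k)^{-(k+1)}e^{-2M(k+1)}2^{-|H|}.$$

Every $z\in G$ also satisfies

$$\lambda\cdot(z-\tilde m)=\lambda_B\cdot(z_B-u_B)+\lambda_H\cdot z_H\ge-4M(k+1)-M|H|.$$

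Together with (1) and (9), these bounds give $P_\mu(G)>2e^{-I(m)-\Lambda}$ when the constant in (2) is large enough.

Construct $G'$ from $m'$ in the same way, but with $z'_H=-\mathbf 1$. The same estimates give $P_\mu(G')>2e^{-I(m')-\Lambda}$.

For any $z\in G$ and $z'\in G'$, the coordinates in $H$ cancel. Therefore

$$W(z+z')\in\widetilde W(m+m')+\epsilon Z_h=\widetilde Wv+\epsilon Z_h.$$

Since $(1-h_j)|v_j|+\epsilon h_j\le r+r'$ for every $j$, we can write $W(z+z')=W(\delta'-\delta)$ with $\|\delta\|_\infty\le r$ and $\|\delta'\|_\infty\le r'$. Then

$$f(z+\delta)=f(-z'+\delta').$$

Thus $f$ errs on the example $(z,+1)$ at radius $r$, or on $(-z',-1)$ at radius $r'$. This holds for every pair in $G\times G'$. So the first alternative holds on all of $G$, or the second holds on all of $G'$. Each label has probability $\frac12$, and the lemma follows. $\square$

### A.4 Completing the proof

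Every classifier has positive error, since both classes have full support. So the $a_i$ are finite. Suppose that (3) holds for some $i,l,m,m'$. Then

$$R_{r_i}(f)\le e^{-I(m)-\Lambda}\qquad\text{and}\qquad R_{r_l}(f)\le e^{-I(m')-\Lambda}.\tag{10}$$

Assume first that $r_i+r_l\ge\epsilon$. Clip $m_j$ and $m_j'$ to $[-\mu_j,\mu_j]$. This does not increase $I$. It does not increase $|m_j+m_j'|$ either, because clipping is odd and 1-Lipschitz. Lemma 3 now applies with $v=m+m'$ and contradicts (10).

Otherwise $r_i=r_l=0$ and $m'=-m$. By convexity, (10) gives $R_0(f)\le e^{-I(0)-\Lambda}$. Apply Lemma 1 to the single row $L^\top$ and mean zero. It shows that at least a fraction $1/(2d)$ of the points $z\in\{\pm1\}^d$ have $|L\cdot z|\le2M$. For each such point, (1) gives $P_\mu(\pm z)\ge2^{-d}e^{-I(0)-2M}$, and $f$ errs on one of $(z,+1)$ and $(z,-1)$. Hence

$$R_0(f)\ge\frac{e^{-I(0)-2M}}{4d}>e^{-I(0)-\Lambda},$$

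where we used $k\log(ed/k)\ge\log(ed)$. This is again a contradiction. $\square$

## B Proof of Theorem 3

**One neuron for each pair of radii.** Fix $i<l$ and let $r:=r_i+r_l$. Consider the set of $(s,s')\in\mathbb R^2$ such that $s\ge I(m)$ and $s'\ge I(m')$ for some pair with $\|m+m'\|_\infty\le r$. This set is closed, convex and closed under increasing either coordinate. It does not contain $(a_i,a_l)$. Strict separation gives $\alpha\in[0,1]$ with

$$\alpha a_i+(1-\alpha)a_l<\min_{\|m+m'\|_\infty\le r}\big[\alpha I(m)+(1-\alpha)I(m')\big].\tag{11}$$

Both sides are continuous in $\alpha$, so we may take $\alpha\in(0,1)$. Put

$$w=w^{il}=w^{li}:=w(r,\alpha),\qquad m:=\tanh\Big(L-\frac w\alpha\Big),\qquad m':=\tanh\Big(L-\frac w{1-\alpha}\Big).$$

By (4), $m_j+m_j'=\min(2\mu_j,r)$. Thus $\|m+m'\|_\infty\le r$ and $w\cdot(m+m')=r\|w\|_1$. Define

$$\begin{aligned}
\beta_{il}&:=w\cdot m+\alpha\,(I(m)-a_i)-r_i\|w\|_1,\\
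\beta_{li}&:=w\cdot m'+(1-\alpha)(I(m')-a_l)-r_l\|w\|_1.
\end{aligned}$$

By (11), $\beta_{il}+\beta_{li}>0$. Since $\lambda(m)=w/\alpha$, identity (1) gives

$$P_\mu\big[w^{il}\cdot z-r_i\|w^{il}\|_1\le\beta_{il}\big]\le e^{-a_i}.\tag{12}$$

The same holds with $i$ and $l$ exchanged.

For $i=l$, use the same definitions with $\alpha=\frac12$. Then $m=m'=\min(\mu,r_i)$, and (12) holds again. Admissibility gives $\beta_{ii}=(D(r_i)-a_i)/2>0$.

**Assembling the classifier.** Call $i$ *covered* if $\beta_{il}>0$ for some $l\ne i$. Since $\beta_{il}+\beta_{li}>0$, at most one index is not covered. Let $N(i):=[t]\setminus\{i\}$ if $i$ is covered, and $N(i):=[t]$ otherwise. Define

$$F(x):=\max_i\min_{l\in N(i)}\big(w^{il}\cdot x-\beta_{il}\big).$$

Let $f(x)=+1$ if $F(x)>0$, and $f(x)=-1$ otherwise. This classifier uses at most $\binom t2+1$ linear forms.

We claim that $F(x)$ and $F(-x)$ cannot both be positive. Suppose they are, with the maxima attained at $i$ and $l$ respectively. If $i\ne l$, then $\beta_{il}<w^{il}\cdot x<-\beta_{li}$, which is impossible. If $i=l$, choose $l'\in N(i)$ with $\beta_{il'}>0$. Then both $w^{il'}\cdot x$ and $-w^{il'}\cdot x$ are positive, which is also impossible.

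Fix $i$. By (12) and a union bound, with probability at least $1-te^{-a_i}$ we have $F(z+\delta)>0$ for all $\|\delta\|_\infty\le r_i$. On this event, $f(z+\delta)=+1$ and $f(-z-\delta)=-1$ for all such $\delta$. Hence $R_{r_i}(f)\le te^{-a_i}$. $\square$

## C Proof of Theorem 4

In this appendix, $\mu$, $L$, $I$ and $D:=D(\epsilon)>0$ refer to the base model in dimension $d_0$.

Let $m^*:=\min(\mu,\epsilon)$ and $w^*:=\lambda(m^*)=(L-\operatorname{artanh}\epsilon)_+$. Then $w^*\ne0$ and $w^*\cdot m^*=\epsilon\|w^*\|_1$. By the intermediate value theorem, there is $\kappa>0$ such that $m^\circ:=\tanh(L-\kappa w^*)$ satisfies $w^*\cdot m^\circ=0$. Put $A:=I(m^\circ)$.

The gradients of $I$ at $m^\circ$ and $m^*$ are $-\kappa w^*$ and $-w^*$. Strict convexity therefore gives

$$\begin{aligned}
I(m)\le A,\ m\ne m^\circ&\implies w^*\cdot m>0,\\
I(m')\le D,\ m'\ne m^*&\implies w^*\cdot m'>\epsilon\|w^*\|_1.
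\end{aligned}\tag{13}$$

**Width two.** We claim that no pair satisfies

$$I(m)\le A,\qquad I(m')\le D,\qquad\|m+m'\|_\infty\le\epsilon.\tag{14}$$

By (13), such a pair would have to be $(m^\circ,m^*)$. We examine its coordinates.

1. If $\mu_j\le\epsilon$, then $m_j^\circ=m_j^*=\mu_j$, so (14) forces $\tau_j\le\epsilon/4$.

2. If $\mu_j>\epsilon$, then $w_j^*>0$, and (14) forces $m_j^\circ\le0$. Since $w^*\cdot m^\circ=0$, all these $m_j^\circ$ vanish. This means $(\kappa-1)L_j=\kappa\operatorname{artanh}\epsilon>0$, so all these $\tau_j$ are equal.

Together these contradict the hypothesis, which proves the claim.

By compactness, (14) still has no solution when $A$ is replaced by some $a>A$. Testing the pair $(0,m^*)$ shows that $a<I(0)=D(0)$. Convexity gives $\max(I(m),I(m'))\ge D(r)$ whenever $\|m+m'\|_\infty\le2r$. It follows that $(a,b)$ is admissible for the radii $(0,\epsilon)$ for every $b<D$.

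The pair $(na,nb)$ is then admissible in the repeated model. Indeed, averaging a solution of (3) over the $n$ copies would give a solution in the base model. Theorem 3 supplies $f_n$ of width two with

$$R_0(f_n)\le2e^{-na},\qquad R_\epsilon(f_n)\le2e^{-nb}.\tag{15}$$

**Width one.** Fix $a'\in(A,a)$. For every $w\in\mathbb R^{d_0}$ with $\|w\|_1=1$, there are $m,m'\in(-1,1)^{d_0}$ of one of two types:

1. $I(m)<D$, $I(m')<D$, and $w\cdot(m+m')<2\epsilon$;

2. $I(m)<a'$, $I(m')<D$, and $w\cdot(m+m')<\epsilon$.

To see this, suppose first that $w$ is not a positive multiple of $w^*$. The vector $\nu:=w^*/\|w^*\|_2-w/\|w\|_2$ satisfies $w\cdot\nu<0<w^*\cdot\nu$. Since $w\cdot m^*\le\epsilon$, the pair $m=m'=m^*+s\nu$ has type 1 for small $s>0$. If $w$ is a positive multiple of $w^*$, take $m=m^\circ-sw^*$ and $m'=m^*+\frac s2w^*$. This pair has type 2 for small $s>0$.

The conditions are open in $w$, so finitely many pairs serve the whole unit sphere. We can therefore replace $D$ in both types by a single $b'\in(0,D)$. We can also choose one $M$ such that $\mu$ and all these points lie in $[-\tanh M,\tanh M]^{d_0}$.

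If $w\cdot\mu\ge0$, we may further assume that $w\cdot(m+m')\ge0$. Otherwise, move $(m,m')$ in a straight line toward $(\mu,\mu)$ until this inner product vanishes. By convexity, the other bounds are preserved.

Now let $f$ have width one in the repeated model, and let $\widetilde W$ be its row from Lemma 3. Let $\bar w_j$ be the sum of the entries of $\widetilde W$ over the $n$ copies of feature $j$, so that $\|\bar w\|_1\le\|\widetilde W\|_1$. If $\bar w\ne0$, take the pair for $w=\pm\bar w/\|\bar w\|_1$, with the sign chosen so that $w\cdot\mu\ge0$. If $\bar w=0$, take $m=m'=\mu$ and treat it as type 1.

Repeat $m$ and $m'$ over the $n$ copies. Applying $\widetilde W$ to their sum gives $\bar w\cdot(m+m')$. Its absolute value is at most $2\epsilon\|\widetilde W\|_1$ for type 1, and at most $\epsilon\|\widetilde W\|_1$ for type 2. For a single row, this is condition (8) with radii $(\epsilon,\epsilon)$ or $(0,\epsilon)$ respectively. Lemma 3 gives, uniformly in $f$,

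$$R_0(f)\ge e^{-na'-O(\log n)}\qquad\text{or}\qquad R_\epsilon(f)\ge e^{-nb'-O(\log n)}.$$

Choose $b\in(b',D)$ in (15). The theorem follows for any positive $\eta<\min(a-a',\,b-b')$. $\square$
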